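# Half-Exponential Convergence of Exact Local Samplers with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Bouncy Particle Sampler (SBPS) is biased because a noisy gradient can exceed its thinning bound. We study how fast a sampler can converge once this bias is removed. We consider time-homogeneous Markov samplers that see only independent noisy gradients and are *local*, meaning that their query points have sub-Gaussian tails. Suppose such a sampler is exact for all small perturbations of a Gaussian target with Gaussian noise, and that its full state converges in total variation at a uniform superpolynomial rate $1/F(t)$. We prove that $F(F(t)^\kappa)\le e^{Ct^2}$ for some $\kappa,C>0$ and all large $t$. This excludes geometric and stretched exponential rates in every dimension. Conversely, if $F(F(t)^\kappa)\le e^{t^\alpha}$ for some $\kappa>0$ and $\alpha<2$, we construct an exact local sampler with rate $1/F$. The threshold is therefore a compositional square root of $e^{t^2}$.

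## 1. Introduction

Bayesian inference on large datasets often relies on samplers that replace the log-posterior gradient by a mini-batch estimate. Most of them do not preserve the posterior. The Bouncy Particle Sampler (BPS) is an exception in principle, since Pakman et al. (2017) showed that independent zero-mean gradient noise leaves its invariant distribution unchanged.

Simulating the BPS by thinning, however, requires an upper bound on the noisy bounce rate. Such bounds are often very conservative, and for unbounded noise they do not exist. Pakman et al. therefore proposed SBPS, which uses a bound that is occasionally violated. They argued, with experimental support, that the resulting bias buys much faster mixing. This leaves open whether a better treatment of the violations could remove the bias and keep the fast mixing.

We make two contributions. The first is a lower bound. Consider a Markov sampler that queries the gradient along its own trajectory, or more generally at points with sub-Gaussian tails. If it is exact for all nearly Gaussian targets with nearly Gaussian noise, then its state cannot converge uniformly at any rate $e^{-t^\gamma}$. Its inverse rate $F$ must satisfy an inequality that involves $F$ composed with itself.

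The second is a sampler in the same class that nearly attains this limit. Let $F_\alpha$ be a *half-exponential* function, that is, a smooth increasing solution of $F_\alpha(F_\alpha(t))=e^{t^\alpha}$. Then the rate $1/F_\alpha$ is attainable for $1\le\alpha<2$ and unattainable for $\alpha>2$.

Section 2 defines the model and Section 3 states the lower bound. Section 4 presents the matching sampler and Section 5 a faster non-local variant. Section 6 covers related works and Section 7 gives examples. Proofs not given in the text are in the Supplementary Material.

## 2. Samplers with Noisy Gradients

### 2.1 Oracles and samplers

Let $p(w)\propto e^{-U(w)}$ on $\mathbb R^d$. An **oracle** for $U$ is a Markov kernel $Q$ with $\int g\,Q_y(dg)=\nabla U(y)$. A query at $y$ returns a fresh draw $g\sim Q_y$, whose noise is $\xi=g-\nabla U(y)$.

A **sampler** has a standard Borel state space and an initial state $s_\circ$. One step from the state $s$ does three things:

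1. It outputs a measure $O(s,\cdot)$ on $\mathbb R^d$ of mass at most one.
2. It queries a point $y(s)$ and receives $g$.
3. It draws the next state from a kernel $K(s,g,\cdot)$.

The objects $O,y,K$ do not depend on the oracle. We write $P_Q$ for the resulting transition kernel, and $\|\mu\|$ for the total mass of $|\mu|$.

SBPS with independent noise fits this model. The state holds the position, the velocity, the last segment and the regression data. A step ends at the next bounce proposal or after unit distance, whichever comes first, and the output is arc length on the segment. A mini-batch drawn with replacement amounts to several queries at one point.

A **rate function** is a continuous, strictly increasing $F:[0,\infty)\to[1,\infty)$ that grows faster than every power. We set $F^{-1}(x)=0$ for $x\le F(0)$.

**Definition.** A sampler is *exact at rate $1/F$* on a class of oracles if, for each $Q$ in the class:

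- $P_Q^t(s,\cdot)$ converges in total variation to a law $\pi_Q$, from every $s$;
- $\int\pi_Q(ds)\,O(s,\cdot)=o_Q\,p_Q$, where $p_Q$ is the target of $Q$ and $o_Q>0$;
- for all $t$, with $C$ independent of $Q$,

$$\|P_Q^t(s_\circ,\cdot)-\pi_Q\|+\int\|P_Q^t(s,\cdot)-\pi_Q\|\,\pi_Q(ds)\le \frac{C}{F(t)}.\tag{1}$$

Condition (1) follows from the familiar bound $\|P_Q^t(s,\cdot)-\pi_Q\|\le V(s)/F(t)$ with $\sup_Q\pi_QV<\infty$. It concerns the whole state, including anything the sampler remembers.

### 2.2 Two classes of oracles

The lower bound uses a very small class. Let $U_0(w)=|w|^2/2$ and $Q^0_y=\mathcal N(y,I)$. For $0<\varepsilon\le1/2$, the class $\mathcal N_\varepsilon$ consists of the oracles with

$$|dQ_y/dQ^0_y-1|\le\varepsilon\quad\text{for all }y,$$

whose potential differs from $U_0$ by a smooth, compactly supported function of $C^2$ norm at most $\varepsilon$.

The upper bound uses a large class. For $M\ge1$, the class $\mathcal C_M$ consists of the oracles with $U\in C^1$ and

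$$U(w)-U(0)\ge \frac{|w|^2}{M}-M,\qquad|\nabla U(w)|\le M(1+|w|)^M,\qquad\sup_y E\,e^{|\xi|^2/M}\le2 .$$

It contains $\mathcal N_\varepsilon$ when $M$ is large enough in terms of $d$.

### 2.3 Local samplers

A sampler is **local** at $Q$ if there are $b,C>0$ such that $\pi_Q(|y|\ge r)\le Ce^{-br^2}$ for all $r\ge0$.

An exact sampler that outputs its current point and queries within a bounded distance of it is clearly local at $Q^0$. So are samplers of the SBPS type, however large their proposal intensity becomes in the tails.

**Lemma 1:** *Suppose a sampler is exact at rate $1/F$ on a class containing $Q^0$. If each output is the occupation measure of a path of speed at most one from the previous query point to the current one, then the sampler is local at $Q^0$.*

The proof is in Supp. Material B.

## 3. The Price of Exactness

**Theorem 1:** *Let $d\ge1$, let $0<\varepsilon\le1/2$, and let $F$ be a rate function. If a sampler is exact at rate $1/F$ on $\mathcal N_\varepsilon$ and local at $Q^0$, then there are $\kappa,C>0$ such that*

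$$F\big(F(t)^\kappa\big)\le e^{Ct^2}\quad\text{for all large }t.\tag{2}$$

The proof is in Supp. Material A. Informally, $F$ appears twice because the convergence rate is used twice.

Consider a remote ball of probability about $1/F(t)$. The sampler cannot spend much more than $t$ steps on a visit there, since it would otherwise converge too slowly. With $t$ queries it can handle gradients up to size about $t$, as thinning does.

Larger gradients occur with probability about $e^{-t^2}$. To give such an observation its correct weight, the sampler must let it affect later visits to the ball. These visits are about $F(t)$ steps apart. An event of probability $e^{-t^2}$ is thus remembered for a time $F(t)$, which forces $1/F(F(t))\gtrsim e^{-t^2}$.

## 4. Holding Times from Bound Violations

Fix a rate function $F$ such that, for some $\kappa>0$ and $0<\alpha<2$,

$$F\big(F(t)^\kappa\big)\le e^{t^\alpha}\quad\text{for all large }t.\tag{3}$$

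Our sampler treats ordinary gradients by thinning. A violation of the thinning bound calls for a larger reduction in the weight of a point than one rejection can give. We obtain this reduction by increasing the time spent at all other points.

Choose $\beta\in(1,2/\alpha)$. Define a threshold $\ell$, a probability density $\omega$ and a weight $\Psi$ by

$$\ell(r)=\max\Big\{2r,\ \big[F^{-1}(e^{r^2/(4M)})\big]^{1/\beta}\Big\},\qquad \omega(y)\propto e^{-\kappa|y|^2/(16M\beta)},\tag{4}$$

$$\Psi(y,g)=|g|^{2d}\,\mathbf 1\{|g|\ge\ell(|y|)\}.$$

For a candidate point $w$, put

$$\rho=|w|+\sqrt d,\qquad\lambda=2\rho\,\ell(\rho),\qquad n=\lceil\rho^{2M+2}\rceil.$$

A **reading** at $w$ uses two queries. Draw independently $z\sim\mathrm{Unif}[-\frac12,\frac12]^d$, $u\sim\mathrm{Unif}[0,1]$ and $y'\sim\omega$. Put $y=(1-u^2)w+u^2z$. Given $u$, the point $y$ is uniform on a cube $C_u$ of volume $u^{2d}$. Query $y$ and $y'$, call the answers $g$ and $g'$, and set

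$$X=2u\,(w-z)\cdot g,\qquad X^*=X\,\mathbf 1\{X>\lambda\},$$

$$Y=u^{2d}\,\Psi(y,g)+\mathbf 1\{y'\notin C_u\}\,\frac{\Psi(y',g')}{\omega(y')}.$$

These variables satisfy

$$EX=U(w)-EU(z),\qquad EY=Z:=\iint\Psi(y,g)\,Q_y(dg)\,dy,\qquad 0\le X^*\le Y.\tag{5}$$

The first identity is the fundamental theorem of calculus on the segment from $z$ to $w$. For the second, given $u$, the two terms of $Y$ estimate the integrals over $C_u$ and over its complement. Note that $Z$ does not depend on $w$.

For the inequality, we have $|y|\le\rho$ and $|X|\le2\rho u|g|$. So $X>\lambda$ implies $u|g|\ge\ell(\rho)\ge2\rho\ge1$. In that case $|g|\ge\ell(|y|)$ and $X\le(u|g|)^2\le(u|g|)^{2d}\le Y$.

A **batch** averages $n$ independent readings into $\bar X,\bar X^*,\bar Y$ and returns

$$D=\bar X-\bar X^*-|w|^2/M,\qquad S=[-D]_++\bar Y-\bar X^*.$$

By construction $D\le\lambda$ and $S\ge0$.

> **Algorithm 1.** Repeat the following cycle.
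>
> 1. **Idle.** Spend one step in $s_\circ$, querying the origin and ignoring the answer. With probability $1/2$, end the cycle.
> 2. **Propose.** Draw $w$ with density proportional to $e^{-|w|^2/M}$.
> 3. **Thin.** Compute $J_1\sim\mathrm{Poisson}(\lambda)$ batches. Each rejects $w$ independently with probability $[D]_+/\lambda$. If any rejects, end the cycle.
> 4. **Hold.** Set $R=0$. In each round, output $\delta_w$ once, compute a batch, draw $\mathcal E\sim\mathrm{Exp}(1)$, and set $R\leftarrow[\max(R,S)-\mathcal E]_+$. End the cycle when $R$ returns to $0$.

The state records the stage, the current variables and the next query point. Steps other than those specified in stage 4 output nothing.

Stage 3 accepts with probability $e^{-E[D]_+}$. Stage 4 is a busy period of an infinite-server queue with service times $S$, and its mean number of rounds is $e^{ES}$. Supp. Material C verifies this formula and the finiteness of these expectations. By (5), the expected output of a cycle has density proportional to

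$$e^{-|w|^2/M}\,e^{ES-E[D]_+}=e^{Z+EU(z)}\,e^{-U(w)}.\tag{6}$$

**Theorem 2:** *Let $d\ge1$ and $M\ge1$, and let $F$ be a rate function satisfying (3). Then Algorithm 1 is exact at rate $1/F$ on $\mathcal C_M$, and it is local at every oracle in $\mathcal C_M$.*

## 5. A Non-Local Variant

Locality cannot be dropped from Theorem 1. A sampler that queries remote regions much more often than it outputs them can forget violations sooner.

**Proposition 3:** *Replace (4) by $\ell(r)=2(1+r)^{M+1}$ and $\omega(y)\propto(1+|y|)^{-d-1}$. Then Algorithm 1 is exact at rate $e^{-t^\gamma}$ on $\mathcal C_M$, for some $\gamma=\gamma(d,M)>0$.*

The proof is in Supp. Material C.5.

## 6. Related Works

**Biased Samplers:** SBPS and the stochastic gradient samplers of Fearnhead et al. (2024) avoid exact bounds and accept a bias. Pakman et al. (2017) bound the bias of SBPS from above through a Poisson equation, following Huggins and Zou (2017). We use the same equation to find what zero bias requires.

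Chen et al. (2026) reach total variation error $\delta$ with $\mathrm{polylog}(1/\delta)$ noisy gradients, for smooth strongly log-concave targets and light-tailed noise. Their algorithm is tuned to $\delta$. Theorem 1 shows that a single exact local chain cannot converge this fast in the sense of (1).

**Exact Samplers:** Local BPS (Bouchard-Côté et al., 2018) and Zig-Zag with subsampling (Bierkens et al., 2019) need almost sure bounds on the gradient estimates. Jacob and Thiery (2015) proved that no algorithm turns arbitrary real-valued unbiased estimates of $x$ into a nonnegative unbiased estimate of $e^x$. Identity (6) is compatible with this, because its factor $e^Z$ depends on the noise law.

Algorithm 1 combines several known devices. Stage 3 is a Poisson acceptance step (Beskos et al., 2006) applied to a randomized line integral, as in Chen et al. (2026). The average over a cone comes from the proof of Morrey's inequality. The busy period formula is classical (Takács, 1962).

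**Lower Bounds:** Chatterji et al. (2022), Chen et al. (2026) and Ou and Wang (2026) bound the number of noisy gradients needed for one approximate sample. Under a variance bound alone, the optimal dependence on accuracy is $1/\delta$. For sub-Gaussian noise and fixed curvature, the lower bound of Chen et al. is of order $\sqrt{\log(1/\delta)}$, which leaves room for geometric convergence. Johndrow et al. (2020) study the dependence of subsampling chains on the dataset size.

The idea of hiding a change of mean in rare large values is due to Jacob and Thiery, and is also used by Chen et al. We apply it to a stationary chain in a remote region of space. To our knowledge, the resulting half-exponential threshold is new.

## 7. Examples

### 7.1 Modifications of SBPS

For $F(t)=e^{ct^\gamma}$ with $c,\gamma>0$, the left side of (2) is doubly exponential in $t^\gamma$, so (2) fails.

Now take any sampler that follows a unit-speed trajectory, outputs that trajectory and queries along it. It may use any proposal intensity, any bounce rule and any stored record of violations. If it converges from every state and satisfies (1) on $\mathcal N_\varepsilon$ with this $F$, then Lemma 1 and Theorem 1 show that it is biased for some oracle in $\mathcal N_\varepsilon$.

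### 7.2 Half-exponential rates

For $\alpha\ge1$, let $F_\alpha:[0,\infty)\to[1,\infty)$ be any $C^1$ function with positive derivative such that $F_\alpha(F_\alpha(t))=e^{t^\alpha}$ for $t\ge1$. Compositional roots of this kind are classical (Kneser, 1950).

**Corollary 4:** *Let $d\ge1$ and $0<\varepsilon\le1/2$. A sampler that is exact at rate $1/F_\alpha$ on $\mathcal N_\varepsilon$ and local at $Q^0$ exists if $1\le\alpha<2$, and does not exist if $\alpha>2$.*

The proof is in Supp. Material D.

## 8. Conclusions

For local samplers with nearly Gaussian gradient noise of unknown shape, exactness limits convergence to a half-exponential rate, and the exponent $2$ in the threshold is sharp. This gives a precise form to the trade-off between bias and mixing that motivated SBPS.

The lower bound concerns independent noisy gradients and the convergence of the full state. It does not cover methods that exploit a finite dataset, reuse a mini-batch at several points, or know the noise law exactly. Algorithm 1 serves to show sharpness, and we do not control how its constants depend on $d$ and $M$. It also jumps between points. We leave open whether a continuous trajectory can attain the same rate, as well as the case $\alpha=2$.

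---

# Supplementary Material

## A. Proof of Theorem 1

Write $P,\pi,p,o$ for the objects associated with $Q^0$. Unless a starting state is shown, $E$ refers to the stationary chain $(s_t)$, with queries $y_t$, answers $g_t$ and noise $\xi_t=g_t-y_t$. Constants may depend on the sampler, $F$ and $d$.

For bounded $f$ with $\pi f=0$, condition (1) gives

$$\|P^tf\|_{L^1(\pi)}\le\min\big\{\|f\|_{L^1(\pi)},\ C\|f\|_\infty/F(t)\big\}.\tag{A.1}$$

Hence $\hat f=\sum_{t\ge0}P^tf$ converges in $L^1(\pi)$. Define

$$\tau(\delta)=\sum_{t\ge0}\min\Big\{1,\frac1{\delta F(t)}\Big\}.$$

The function $\tau(\delta)$ is nonincreasing and $\delta\tau(\delta)$ is nondecreasing. For $t> F^{-1}(\delta^{-2})$ the summand is at most $F(t)^{-1/2}$, which is summable. Therefore

$$\tau(\delta)\le F^{-1}(\delta^{-2})+C.\tag{A.2}$$

### A.1 Response to a change of oracle

**Lemma 2:** *Let $\zeta(y,g)$ be bounded, with $\int\zeta(y,g)\,Q^0_y(dg)=0$ for all $y$. Suppose $Q^\theta=(1+\theta\zeta)Q^0$ belongs to $\mathcal N_\varepsilon$ for small $\theta>0$. Then, for bounded $f$ with $\pi f=0$, as $\theta\downarrow0$,*

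$$\pi_{Q^\theta}f=\theta\,E[\zeta(y_0,g_0)\hat f(s_1)]+o(\theta).$$

*Proof.* Run the $Q^0$ chain from $s_\circ$ for $T=\lceil\theta^{-1/2}\rceil$ steps. Put $\zeta_t=\zeta(y_t,g_t)$ and $L_t=\prod_{i<t}(1+\theta\zeta_i)$. Then $P_{Q^\theta}^Tf(s_\circ)=E_{s_\circ}[f(s_T)L_T]$.

The $\zeta_t$ are bounded martingale differences. So for $t\le T$,

$$E_{s_\circ}(L_t-1)^2\le(1+\theta^2\|\zeta\|_\infty^2)^T-1=O(\theta^2T).$$

It follows that the martingale

$$L_T-1-\theta\sum_{t<T}\zeta_t=\theta\sum_{t<T}\zeta_t(L_t-1)$$

has $L^2$ norm $O(\theta^2T)=o(\theta)$. Also $1/F(T)=o(\theta)$. Applying (1) to both oracles gives

$$\pi_{Q^\theta}f=\theta\sum_{t<T}P^tG_{T-t}(s_\circ)+o(\theta),\qquad G_j(s)=E_s[\zeta_0\,P^{j-1}f(s_1)].$$

The $G_j$ are uniformly bounded, and they tend to zero pointwise because the chain converges from every state. Thus $|P^tG_{T-t}(s_\circ)-\pi G_{T-t}|$ is at most $C/F(t)$, and it tends to zero for each fixed $t$. By dominated convergence, the sum tends to $\sum_{j\ge1}\pi G_j=E[\zeta_0\hat f(s_1)]$. ∎

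### A.2 A one-sided bound for the Poisson equation

**Lemma 3:** *There are a probability measure $\nu\le C\pi$ and a function $H\ge0$ with the following properties.*

*(i) If $f$ is bounded, $\pi f=0$ and $f\ge-\delta$, then $\hat f-\nu\hat f\ge-\delta H$ holds $\pi$-a.e.*

*(ii) If a measure $\mu\le\pi$ has mass at most $q\in(0,1]$, then $\mu H\le Cq\,\tau(q)$.*

*Proof.* The chain is $\pi$-irreducible, so it has a small set of positive measure (Meyn and Tweedie, 2009, Theorem 5.2.2). That is, there are $m\ge1$, a probability measure $\nu$, and a function $0\le\chi\le1$ with $\pi\chi>0$, such that $P^m(s,\cdot)\ge\chi(s)\nu$. Integrating against $\pi$ gives $\nu\le\pi/\pi\chi$.

Let $\tilde P=P^m-\chi\otimes\nu$, as in Nummelin's splitting. The measures $\pi\tilde P^j$ decrease to a measure $\pi_\infty$ with $\pi_\infty\tilde P=\pi_\infty$. Comparing masses gives $\pi_\infty\chi=0$, so $\pi_\infty P^m=\pi_\infty$. Hence $\pi_\infty$ is a multiple of $\pi$, and it must be zero. It follows that $\tilde P^j\phi\to0$ in $L^1(\pi)$ for every $\phi\in L^1(\pi)$.

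Since $(I-\tilde P)1=\chi$ and $(I-\tilde P)(\phi-\nu\phi)=(I-P^m)\phi$, telescoping gives, in $L^1(\pi)$,

$$\sum_{j\ge0}\tilde P^j\chi=1,\qquad\phi-\nu\phi=\sum_{j\ge0}\tilde P^j(I-P^m)\phi.\tag{A.3}$$

Put $H=m\sum_j\tilde P^j1$. For $\phi=\hat f$ we have $(I-P^m)\phi=\sum_{k<m}P^kf\ge-m\delta$, which proves (i).

For (ii), take $\phi=\sum_jP^{mj}(\chi-\pi\chi)$ in (A.3). This gives

$$H=\frac m{\pi\chi}\,(1+\nu\phi-\phi).$$

Each term of $\phi$ satisfies $\mu|P^t(\chi-\pi\chi)|\le\min\{q,C/F(t)\}$. The constant part contributes at most $Cq$, and $\tau(q)\ge1/F(0)$. Summing proves (ii). ∎

### A.3 A remote bump carried by outliers

Fix $z\in\mathbb R^d$ with $|z|$ large, and a level $x\ge1$. Let $A$ and $B$ be the balls of radius 1 and 2 around $z$. Choose a smooth $h$ with values in $[0,1]$, equal to 1 on $A$, supported in $B$, and with $|\nabla h|\le2$. Put $a(x)=\Pr(|\xi|\ge x)$ and, with $\xi=g-y$,

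$$\varphi(y,g)=\frac{2d\,[\nabla h(y)\cdot\xi]_+}{|\xi|^2}\,\frac{\mathbf 1\{|\xi|\ge x\}}{a(x)},\qquad\bar\varphi(y)=\int\varphi\,dQ_y^0,\qquad\zeta=\varphi-\bar\varphi .$$

Then

$$0\le\varphi\le\frac{4d}{x\,a(x)}\,\mathbf 1\{y\in B,\ |\xi|\ge x\},\qquad0\le\bar\varphi\le\frac{4d}x.\tag{A.4}$$

The direction $\Theta=\xi/|\xi|$ is uniform and independent of $|\xi|$, and $E\big[[v\cdot\Theta]_+\Theta\big]=v/(2d)$. Hence $\int g\,\zeta\,dQ^0_y=\nabla h(y)$. So for small $\theta$, the kernel $Q^\theta=(1+\theta\zeta)Q^0$ is an oracle for $U_0+\theta h$ and belongs to $\mathcal N_\varepsilon$.

Take $f=O(\cdot,A)-p(A)\,O(\cdot,\mathbb R^d)$. It satisfies $\pi f=0$, $-p(A)\le f\le1$ and $\|f\|_{L^1(\pi)}\le2p(A)$. Lemma 2, applied to $O(\cdot,\mathbb R^d)-o$, shows that $o_{Q^\theta}\to o$. Exactness then gives

$$\pi_{Q^\theta}f=o_{Q^\theta}\big(p_{Q^\theta}(A)-p(A)\big)=-\theta\,o\,p(A)\,(1-ph)+o(\theta).$$

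For large $|z|$ we have $ph\le1/2$. Compare with Lemma 2, and use $E\zeta_0=0$ to subtract the constant $\nu\hat f$:

$$\tfrac12\,o\,p(A)\le E\big[\bar\varphi(y_0)\,(\hat f-\nu\hat f)(s_1)\big]-E\big[\varphi(y_0,g_0)\,(\hat f-\nu\hat f)(s_1)\big].\tag{A.5}$$

By (A.4), (A.1) and $\nu\le C\pi$, the first term is at most $(C/x)\,p(A)\,\tau(p(A))$.

For the second term, let $q\in(0,1]$ be any upper bound for $\pi(y\in B)$. The measure

$$\mu=\Pr(y_0\in B,\ |\xi_0|\ge x,\ s_1\in\cdot\,)$$

satisfies $\mu\le\pi$ and has mass at most $q\,a(x)$. By (A.4) and Lemma 3, the second term of (A.5), including its minus sign, is at most

$$p(A)\,\frac{4d}{x\,a(x)}\,\mu H\le\frac Cx\,p(A)\,q\,\tau\big(q\,a(x)\big).$$

We conclude that, for some $c>0$ independent of $z$, $x$ and $q$,

$$c\,x\le\tau\big(p(A)\big)+q\,\tau\big(q\,a(x)\big).\tag{A.6}$$

### A.4 Choice of scales

Given a large $t$, choose $z$ with $e^{2|z|^2}=F(t)$. Then $p(A)\ge e^{-|z|^2}=F(t)^{-1/2}$, so $\tau(p(A))\le t+C$ by (A.2).

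By locality we may take $q=F(t)^{-2\kappa}$ for a fixed $\kappa>0$. With $x=2t/c$, inequality (A.6) gives $q\,\tau(q\,a(x))\ge1$. Put $v=F(t)^\kappa$, so that $q=v^{-2}$. By (A.2),

$$F^{-1}\big(v^4a(x)^{-2}\big)\ge v^2-C\ge v.$$

Thus $F(v)\le v^4a(x)^{-2}$. For large $t$ we have $v^4\le F(v)^{1/2}$ and $a(x)\ge e^{-x^2}$. Hence $F(v)\le e^{4x^2}$, which is (2). ∎

## B. Proof of Lemma 1

Run the stationary $Q^0$ chain. Take $r$ large enough that $\pi(|y|\le r)\ge1/2$. Put $q=\pi(|y|\ge r+1)$ and $\delta=p(|w|\ge r)$. By (1),

$$\Pr(|y_0|\ge r+1,\ |y_k|\le r)\ge q/2-C/F(k).$$

On this event, the outputs of steps $1,\dots,k$ give mass at least one to $\{|w|\ge r\}$. By exactness, the expected mass they give to this set is at most $k\delta$. So $q\le2k\delta+2C/F(k)$. Taking $k=\lceil\delta^{-1/2}\rceil$ gives $q\le C'\delta^{1/2}$, which is a sub-Gaussian bound. ∎

## C. Proof of Theorem 2

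All constants below are uniform over $Q\in\mathcal C_M$ and over the candidate $w$.

Since $F$ is superpolynomial, (3) implies $\log F(t)\le t^{o(1)}$. Consequently $\ell(r)$ grows faster than every power of $r$, and

$$F(\ell(r)^\beta)\ge e^{r^2/(4M)},\quad\text{with equality for large }r.\tag{C.1}$$

Call a function of $t$ **small** if it is $O\big(F(t^b)^{-k}\big)$ for some $b,k>1$. Small functions are $O(1/F(t))$, and they include $e^{-ct^\eta}$ for all $c,\eta>0$. They remain small under finite sums, multiplication by powers of $t$, and tail sums or integrals. They also remain small under the substitution $t\mapsto ct^{1-\eta}$, for sufficiently small $\eta\ge0$.

### C.1 Service times

Call an answer $g$ at $y$ *flagged* if $|g|\ge\ell(|y|)$. Since $|\nabla U(y)|\le\ell(|y|)/2+C$, a flagged answer satisfies $|g|\le2|\xi|+C$. By (C.1) it also satisfies

$$1/\omega(y)\le CF(|g|^\beta)^{\kappa/(4\beta)}.$$

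Let $G$ be the largest norm of a flagged answer in a reading, or zero if there is none. Absorbing the factor $G^{2d}$ into a power of $F$ gives $Y^\beta\le CF(G^\beta)^{\kappa/2}$. By (3), it follows that $F(Y^\beta)\le C\exp(G^{\alpha\beta})$.

The variable $G$ is sub-Gaussian and $\alpha\beta<2$, so $E\,F(Y^\beta)^2\le C$. Hence $\Pr(Y>t)$ is small, and in particular $Z<\infty$. By convexity,

$$\Pr(\bar Y>t+1)\le E[\bar Y-t]_+\le E[Y-t]_+,$$

which is small uniformly in $n$.

The variable $X$ has sub-Gaussian norm at most $C\rho^{M+1}$. By the choice of $n$, the variable $\bar X-EX$ has bounded sub-Gaussian norm. Also $EX\ge|w|^2/M-C$, and $[-D]_+\le\big[|w|^2/M-\bar X\big]_++\bar X^*$. Therefore

$$0\le S\le C+|\bar X-EX|+\bar Y .$$

So $\sigma(t):=\sup_{w,Q}\Pr(S>t)$ is small. Put $I=\int_0^\infty\sigma<\infty$.

### C.2 The holding stage

Let $J_2$ be the number of rounds in stage 4, started from any value $R\ge0$. We claim that for all sufficiently large $b$,

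$$\Pr(J_2>j)\le j\,\sigma(b)+e^{R/b}\,e^{-j/(4b)}.\tag{C.2}$$

The first term accounts for replacing $S$ by $\min(S,b)$ in the first $j$ rounds. Put $\theta=1/b\le1$ and $W=\max(R,\min(S,b))$. Integrating over $\mathcal E$ gives

$$E\big[e^{\theta(W-\mathcal E)};\ W>\mathcal E\big]=\frac{Ee^{\theta W}-Ee^{-W}}{1+\theta}.$$

Moreover, using Jensen's inequality for the second bound,

$$Ee^{\theta W}\le e^{\theta R}+e\,\theta\int_R^\infty\sigma,\qquad Ee^{-W}\ge e^{-R-I}.$$

Choose $R_*$ with $e\int_{R_*}^\infty\sigma\le1/2$. Take $b$ so large that $e\,\theta I\le e^{-R_*-I}$. Whether $R\ge R_*$ or $R<R_*$, we obtain

$$E\big[e^{\theta(W-\mathcal E)};\ W>\mathcal E\big]\le e^{\theta R}\,\frac{1+\theta/2}{1+\theta}\le e^{\theta R-\theta/4}.$$

Iterating proves (C.2). Taking $b=j^{1-\eta}$ shows that $J_2$ is finite from every $R$, and that it has a small tail from $R=0$.

To compute the mean, let $\Gamma(r)=\exp(-E[S-r]_+)$ for $r\ge0$. Then $\Gamma'(r)=\Pr(S>r)\,\Gamma(r)$ almost everywhere. If $R$ has distribution function $\Gamma$, then $\max(R,S)$ has distribution function $\Gamma-\Gamma'$. The updated value of $R$ therefore has distribution function

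$$\int_0^\infty e^{-v}\,(\Gamma-\Gamma')(r+v)\,dv=\Gamma(r).$$

So $\Gamma$ is invariant for the update. By Kac's formula, the mean return time to zero is $1/\Gamma(0)=e^{ES}$, as used in (6).

### C.3 Cycle length, exactness and locality

The length of a cycle satisfies $T\le1+2n(J_1+J_2)$. The proposal has $\Pr(\rho>r)\le Ce^{-r^2/(2M)}$. By (C.1), this gives $\Pr(\ell(\rho)>t)\le CF(t^\beta)^{-2}$.

For sufficiently small $\eta>0$, the event $\ell(\rho)>t^{1-2\eta}$ therefore has small probability. Outside it, $n\le t^{o(1)}$ and $\lambda\le t^{1-2\eta+o(1)}$. There,

$$\Pr(J_1>t^{1-\eta}\mid w)\le\exp(2\lambda-t^{1-\eta})$$

is small, and so is $\Pr(J_2>t^{1-\eta}\mid w)$. Hence $\sup_Q\Pr(T>t)$ is small.

In particular $ET^2\le C$. The chain has a stationary law, given by the normalized occupation measure of a cycle. By (6), its output is proportional to $p_Q$.

For locality, fix $r>0$. The expected number of queries of type $y$ in a cycle with $|y|\ge r$ is at most

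$$E[T;\ \rho\ge r]\le\big(ET^2\cdot\Pr(\rho\ge r)\big)^{1/2}.$$

Each $y'$ is drawn from $\omega$ independently of the past. So the corresponding number for $y'$ is at most $ET\cdot\omega(|y'|\ge r)$. Both bounds are sub-Gaussian in $r$.

### C.4 Convergence

We use the standard coupling of renewal processes (Lindvall, 1992). Put

$$\Delta(x)=\sum_{j\ge\lfloor x\rfloor}\sup_Q\Pr(T>j),$$

which is small. Start the chain from $s_\circ$ or from $\pi_Q$. From any fixed time, the wait until it is in $s_\circ$ exceeds $x$ with probability at most $\Delta(x)$. This follows by summing over the starting time of the current cycle.

Fix an integer $x_0$ with $\Delta(x_0)\le1/2$. The chain stays in $s_\circ$ with probability $1/2$ at each step. Hence $P_Q^j(s_\circ,\{s_\circ\})\ge\delta:=2^{-x_0-1}$ for all $j\ge0$.

Run two independent copies, each started from $s_\circ$ or $\pi_Q$. Let $t_0$ be the later of their first visits to $s_\circ$. Let $t_1\ge t_0$ be the next time the other copy is in $s_\circ$, and continue alternately. By the strong Markov property, each increment $t_{i+1}-t_i$ is zero with conditional probability at least $\delta$. It exceeds $x$ with conditional probability at most $\Delta(x)$.

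The copies therefore meet by time $(k+1)x$, except with probability

$$(1-\delta)^k+(k+2)\,\Delta(x).$$

With $k=\lfloor t^\eta\rfloor-1$ and $x=t^{1-\eta}$, this is small. The coupling inequality gives (1). Every state leads to $s_\circ$ almost surely, so the same coupling gives convergence from every state. ∎

### C.5 Proof of Proposition 3

The identities (5) and (6) use only that $\ell$ is nondecreasing, that $\ell(r)\ge2r$, and that $\omega>0$. Now call a function small if it is $O(e^{-t^\gamma})$ for some $\gamma>0$.

A flagged answer satisfies $|y|\le|g|\le2|\xi|+C$. Hence $Y\le C(1+G)^{3d+1}$ has a small tail, and the rest of C.1 and C.2 applies unchanged. Both $n$ and $\lambda$ are bounded by powers of the sub-Gaussian variable $\rho$. So $n$, $J_1$, $J_2$, and therefore $T$, have small tails. Exactness follows as in C.3, and the rate as in C.4. ∎

## D. Half-Exponential Functions

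Let $E(t)=e^{t^\alpha}$ with $\alpha\ge1$. To see that $F=F_\alpha$ exists, take an increasing $C^1$ diffeomorphism $[1,2]\to[2,e]$ with $F'(1)F'(2)=E'(1)$. Extend it to the right by $F=E\circ F^{-1}$. Extend it to $[0,1]$ in any way that keeps it $C^1$, at least one, and with positive derivative.

Now let $F$ be any such function. On $[1,\infty)$ we have $F(s)>s$ and $F\circ E=E\circ F$. Since $E'\ge2$ there,

$$F(E(s))-E(s)\ge2\,(F(s)-s),$$

so $F(s)-s\to\infty$. The identities

$$\frac{F(E(s))}{E(s)}=e^{F(s)^\alpha-s^\alpha},\qquad\frac{\log F(E(s))}{\log E(s)}=\Big(\frac{F(s)}s\Big)^\alpha$$

show in turn that $F(s)/s\to\infty$ and that $F$ is superpolynomial. So $F$ is a rate function. If $\alpha<2$, it satisfies (3) with $\kappa=1$, and Theorem 2 applies.

Next put $L(s)=sF'(s)/F(s)$. Differentiating $\log F(E(s))=F(s)^\alpha$ gives

$$L(E(s))=(F(s)/s)^\alpha\,L(s).$$

Since $L$ has a positive minimum on $[1,e]$, it follows that $L(s)\to\infty$. Hence $F(s)/F(cs)\to\infty$ for each $c\in(0,1)$.

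Fix $\eta\in(0,1)$, and take $t=E(s)$ and $c=(1-\eta)^{1/\alpha}$. Then

$$\frac{\log F(t)}{\log F(t^{1-\eta})}=\Big(\frac{F(s)}{F(cs)}\Big)^\alpha\to\infty .$$

So for every $\kappa>0$ and all large $t$,

$$F\big(F(t)^\kappa\big)\ge F\big(F(t^{1-\eta})\big)=\exp\big(t^{\alpha(1-\eta)}\big).$$

If $\alpha>2$ and $\eta$ is small, this contradicts (2). This proves Corollary 4. ∎
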